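# From Batch to Transductive Online Learning at the Cost of One Batch Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Kalai converted any efficient proper batch learner into an efficient transductive online learner with regret about $n^{3/4}$. Their conversion and later ones lose a polynomial factor in regret or in running time. We show that for a class of fixed VC dimension neither loss is necessary. If batch learning to accuracy $\epsilon$ takes time $O(\epsilon^{-a})$, then $n$ examples can be predicted online with regret $O(\sqrt{n\log n})$ in total time $O(n^{a/2+\gamma})$, for any $\gamma>0$. The regret is optimal in $n$. Up to the factor $n^\gamma$, the time is that of one run of the batch learner at accuracy $1/\sqrt n$.

## 1 Introduction

Turning an online learner into a batch learner costs almost nothing: one pass over the sample gives essentially the same error rate [15]. This paper asks whether the reverse conversion can be as cheap.

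We work in the transductive model [2], in the form studied by Kakade and Kalai [11]. The learner is given the set $\Sigma$ of points that occur in an arbitrary sequence of $n$ labeled examples. It is not told their order or how often each occurs. It predicts the labels one at a time. Its *regret* is its expected number of mistakes minus that of the best function in a class $\mathcal F$ of VC dimension $d$. The main theorem of [11] obtains regret $2.5n^{3/4}\sqrt{d\log n}$ from an efficient proper batch learner. That paper asks whether $O(\sqrt{dn\log n})$ can be attained efficiently.

Three improvements are known. Haghtalab, Han, Shetty and Yang [8] lowered the regret to $O(n^{3/4}d^{1/4})$, with one empirical error minimization per round. Attias, Hanneke and Ramaswami [1] reach square-root regret by listing all labelings of $\Sigma$, with $O(n^{d+1})$ oracle calls. Cesa-Bianchi and Shamir [5] (see also [17]) obtained regret $O(\sqrt{dn})$ with two minimizations per round. Their algorithm allows an unknown order, but must know how often each point occurs. Without that knowledge, we know of no earlier conversion that beats the exponent $3/4$ in polynomial time of degree independent of $d$.

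Our main theorem improves both the regret and the time.

**Theorem 1.** *Let $\mathcal F$ have VC dimension $d\ge1$ and a proper agnostic batch learner that reaches accuracy $\epsilon$ in expected time $O(\epsilon^{-a})$, where $a\ge2$. For every $\gamma\in(0,1]$ there are randomized transductive online algorithms, accessing $\mathcal F$ only through the batch learner, with the following guarantees on every sequence of $n\ge2$ examples.*

1. *Given $n$ and $\Sigma$: regret $O(\sqrt{n\log n})$ in expected total time $O(n^{a/2+\gamma})$.*
2. *Given $n$ and $\Sigma$: the same regret by a proper algorithm, in expected total time $O(n^{(a+1)/2+\gamma})$.*
3. *Given also how often each point occurs, as when the points are distinct: regret at most an absolute constant times $\sqrt{dn}$ by a proper algorithm, in expected total time $O(n^{a/2+\gamma})$.*

*The constants in $O(\cdot)$ depend on $d$, $a$, $\gamma$ and the constant in the batch learner's running time.*

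For comparison, the lazy version of the algorithm of [11] takes time about $n^{(5a+3)/4}$ when built from such a batch learner, and the algorithm of [5] takes about $n^{a+1}$. If instead an exact minimizer running in time $n^\alpha$ is available, we may take $a=2\alpha$. Then [5] takes time $n^{\alpha+1}$, while parts 1 and 3 take $n^{\alpha+\gamma}$.

Parts 1 and 2 attain the rate in $n$ asked for in [11], though not its dependence on $d$. Part 3 has a converse, so the best time exponents for proper batch and proper online learning determine each other (Remark 2).

As in perturbed-leader algorithms [12], we give each hypothesis a random bonus. Our bonus depends on the hypothesis's labels on a nested family of random samples. It leaves only a few labelings close to the leader, in the spirit of the isolation lemma [16]. We list these by showing the batch learner hallucinated examples, a device from [11]. The list needs to be rebuilt only rarely. An unlisted hypothesis can take the lead only by doing very well on the most recent examples, and a copy of the algorithm running on those examples alone then does nearly as well.

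Section 2 gives definitions. Section 3 shows how to learn from short lists. Section 4 constructs the lists, handles repeated points and proves the theorem. Section 5 gives open problems.

## 2 Models and definitions

A sequence $(x_1,y_1),\dots,(x_n,y_n)$ with labels in $\{-1,1\}$ is fixed before the learner tosses any coins. The learner receives $n$ and $\Sigma=\{x_1,\dots,x_n\}$. In round $i$ it sees $x_i$, predicts a random label with mean $p_i\in[-1,1]$, and then sees $y_i$. Its regret is the expectation of
$$\tfrac12\max_{f\in\mathcal F}\sum_i y_i\,(f(x_i)-p_i).$$
It is *proper* if it predicts with a random member of $\mathcal F$ drawn before $x_i$ is seen. An arithmetic operation, a random draw, and an evaluation of a hypothesis at a point each cost one step.

The restriction of a hypothesis to a set or sequence $T$ of points is its *pattern* on $T$. We write $\mathrm{dis}_T(f,g)$ for the number of entries of $T$ on which $f$ and $g$ disagree. By Sauer's lemma [18], there are at most $(t+1)^d$ patterns on $t$ points. We identify hypotheses that agree on $\Sigma$, so $|\mathcal F|\le N:=(n+1)^d$.

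Fix a positive integer $J$ and put $K=\lceil n^{1/J}\rceil$, so that $n\le K^J\le2^Jn$. Constants may depend on $d$, $a$ and $J$. We write $X\lesssim Y$ if $X\le CK^cY$, where $C$ is a constant and **the exponent $c$ depends only on $a$**. Every constant power of $\log n$ is $\lesssim1$. At the end we take $J\ge c/\gamma$. Until then we assume that $n$ exceeds a suitable constant.

### 2.1 Proper learning

A proper agnostic batch learner $B$ receives $\epsilon$ and samples from any distribution on labeled examples. It returns a member of $\mathcal F$ whose expected error is within $\epsilon$ of the best in $\mathcal F$.

A *data set* is a list of pairs $(x,w)\in\Sigma\times\mathbb R$. The *score* of $f$ on it is $\sum wf(x)$, and its *weight* is $\sum|w|$. Its *net weight* is its weight after pairs with the same point have been added together.

**Observation 1.** *Given a data set of weight $W$ and a table of its cumulative weights, one can find a hypothesis whose score is within $1/K$ of the maximum. The expected time is $\lesssim(1+W)^a$, and the failure probability is at most $n^{-a-3}$.*

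*Proof.* If $W\le1/(2K)$, any hypothesis will do. Otherwise sample $(x,\operatorname{sgn}w)$ with probability $|w|/W$. The score of $f$ is then $W(1-2\,\mathrm{err}(f))$. By Markov's inequality, a run of $B$ at accuracy $1/(8KW)$ comes within $1/(2K)$ of the maximum with probability at least $1/2$. Make $O(\log n)$ runs. Estimate each resulting score to within $1/(4K)$ from $O(K^2W^2\log n)$ fresh draws, and return the hypothesis with the best estimate. $\square$

One use of this procedure is a *call*. To sample from a concatenation of two data sets, a table for each suffices. Up to an additive constant, $\lambda\,\mathrm{dis}_T(f,g)$ is the score of $f$ on the hallucinated pairs $(x,-\lambda g(x)/2)$, $x\in T$. Such terms may therefore appear in the objective of a call.

Our algorithms also draw samples from $\Sigma$, each of which is *good*, in a sense to be specified, with probability at least $1-2n^{-3}$. We first analyze an ideal run in which no call fails. Guarantees are stated for good samples, and expected costs are counted only on the event that the samples are good. The proof of Theorem 1 removes this idealization.

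### 2.2 Combining learners

Fix $0<\eta\le1/10$. A *stream* is a sequence of pairs $(x_i,w_i)$ with $|w_i|\le1.2\eta$, where $w_i$ is revealed after the prediction. Predicting $p$ in round $i$ earns the *payoff*
$$\psi_i(p)=w_ip+\eta^2(1-p^2),$$
a quadratic surrogate of the kind used in [6]. The total payoff of a hypothesis equals its score. The *shortfall* of a learner is the best score in $\mathcal F$ minus the learner's total payoff.

To *mix* several learners, give each a positive mass and predict the weighted average of their predictions. After each round, multiply each mass by the exponential of that learner's payoff. A mixture of proper learners is proper, since we may follow one of them chosen in proportion to its mass.

**Observation 2.** *The total payoff of a mixture is at least the logarithm of the ratio of its final total mass to its initial total mass.*

*Proof.* On $[-1,1]$ we have $(\psi_i')^2\le(1.4\eta)^2\le2\eta^2=-\psi_i''$, so $e^{\psi_i}$ is concave. Apply Jensen's inequality in each round. $\square$

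## 3 Warmup: learning from short lists

The next lemma is the main technical step. We first show how to use it, and prove it in Section 4.

**Lemma 1.** *There is a constant $C_0$ with the following property. Given $1\le\delta\le K$ and $\rho,U\ge1$, one can draw a sample $Z$ from $\Sigma$ and a random bonus $\beta:\mathcal F\to[0,C_0\delta]$ that depends only on the pattern on $Z$. If $Z$ is good, hypotheses with the same pattern on $Z$ differ on fewer than $\rho$ points of $\Sigma$.*

*Moreover, fix any data set with at most $b$ entries and net weight at most $U$, and let $S$ be its score. One can compute a list $\mathcal L\subseteq\mathcal F$ with distinct patterns on $Z$ such that, whenever*
$$S(f)+\beta(f)\ge\max(S+\beta)-\delta,$$
*some $g\in\mathcal L$ has the pattern of $f$ on $Z$ and satisfies $S(g)\ge S(f)-1/K$. The expected size of $\mathcal L$ is $\lesssim1$. The expected time, including computing $S+\beta$ on $\mathcal L$, is*
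$$\lesssim b+U^a+U^{a-1}n/\rho.\tag{1}$$

Consider a fixed stream of at most $b$ rounds, cut into $K$ consecutive pieces of at most $b/K$ rounds each. Suppose a *child* learner has shortfall at most $R\ge0$ on each piece when started at the beginning of that piece. Set $\delta=R+\ln(KN)$, and assume $\delta\le K$.

**Parent algorithm:**

- Preprocessing: draw $Z$ and $\beta$ as in Lemma 1.
- At the start of each piece, compute the list $\mathcal L$ for the score $S$ on all earlier pieces. Give each $g\in\mathcal L$ mass $e^{S(g)+\beta(g)}$. Start a new child, with mass $1/K$ times the total mass of $\mathcal L$.
- During the piece, mix the members of $\mathcal L$ and the child.

**Lemma 2.** *Suppose every initial segment of the stream has net weight at most $U$. Suppose also that hypotheses differing on fewer than $\rho$ points have scores within $1/K$ of each other on each piece. Then the parent has shortfall at most $C_1(R+\ln(KN))$, where $C_1=C_0+4$. Its expected time, excluding its children, is bounded by (1).*

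*Proof.* Let $S_j$ be the score on the first $j$ pieces. Partition $\mathcal F$ into cells according to the pattern on $Z$, and put
$$\Phi_j=\sum_{\text{cells }Q}\ \max_{f\in Q}e^{S_j(f)+\beta(f)}.$$
The total mass at the start of piece $j$ is at most $(1+1/K)\Phi_{j-1}$. We claim that the total mass at its end is at least $e^{-2/K}\Phi_j$.

Let $M=\max(S_{j-1}+\beta)$, and let $M'$ be the best score on piece $j$ alone. In each cell, take the $f$ that attains the maximum in $\Phi_j$.

If $S_{j-1}(f)+\beta(f)\ge M-\delta$, then the cell has a listed member. This member trails $f$ by at most $1/K$ before the piece and by at most $1/K$ during it. Its final mass is therefore at least $e^{-2/K}$ times the cell's term.

The terms of all other cells sum to at most
$$Ne^{M-\delta+M'}=\tfrac1K e^{M+M'-R}.$$
The child starts with mass at least $\frac1Ke^{M-1/K}$ and earns at least $M'-R$. Its final mass is thus at least $e^{-1/K}$ times this sum, which proves the claim.

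By Observation 2, the parent earns at least $\ln(\Phi_j/\Phi_{j-1})-3/K$ on piece $j$. We have $\ln\Phi_K\ge\max S_K$ and $\ln\Phi_0\le\ln N+C_0\delta$. Summing over $j$ bounds the shortfall by $C_0\delta+\ln N+3\le C_1\delta$.

For the time, the parent builds $K$ lists and evaluates each listed hypothesis at most $b$ times. $\square$

**Lemma 3.** *There is a constant $C_2$ such that, for every $\eta\le1/10$, a proper learner has shortfall at most $C_2\ln n$ on any fixed stream of $n$ rounds, in expected time $\lesssim n+n(\eta n)^{a-1}$. If the points are distinct, expected time $\lesssim n+(\eta n)^a$ suffices.*

*Proof.* We define a learner for each length $b=1,K,\dots,K^J$. If $\eta b\le1$, it follows a fixed hypothesis and has shortfall at most $3$. Otherwise it is the parent of the learner for length $b/K$, with $U=1.2\eta b$.

In general take $\rho=1$, which makes the second hypothesis of Lemma 2 trivial. For distinct points take $\rho=\max\{1,1/(3K\eta)\}$. This is valid because one point then changes a score by at most $2.4\eta$.

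At most $J$ applications of Lemma 2 give shortfall $O(\ln n)$. In particular $\delta\le K$ throughout. There are at most $K^J/b\lesssim n/b$ copies of length $b$. Since $a\ge2$ and $b\lesssim n$, their combined cost is
$$\lesssim\frac nb\Big(b+(\eta b)^a+(\eta b)^{a-1}\frac n\rho\Big)\lesssim n+(\eta n)^a+(\eta n)^{a-1}\frac n\rho .$$
Sum over the $J+1$ lengths and substitute $\rho$. $\square$

## 4 General setting

### 4.1 Isolating the leaders

We now construct the sample and bonus of Lemma 1. Set
$$q=\lceil a\rceil+3,\qquad m=2^{q+1}d,\qquad k=\lceil n^{1/(mJ)}\rceil,\qquad \Gamma=(k+1)^m\le3^mK.$$
Let $s=\lceil(n/\rho)\ln(N^2n^3)\rceil\le n^2$, and let $L$ be the least positive integer with $k^L\ge s$. Then $L\le2mJ$. Also set
$$h=J(4d+11),\qquad H=6h+7,\qquad \Delta_\ell=H^{L-\ell}\delta\quad(0\le\ell\le L).$$

**Sample and bonus:**

- For $1\le\ell\le L$, draw a block $X_\ell$ of $k^\ell$ independent uniform points of $\Sigma$. Let $Z_\ell$ be the concatenation $X_1\cdots X_\ell$, with $Z_0$ empty and $Z=Z_L$.
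- For $1\le\ell<L$, *mark* each pattern on $Z_\ell$ independently with probability $\xi=2^{-q}/\Gamma$. Marks are drawn when first needed and then stored.
- Let $\beta(f)$ be the sum of $3\Delta_{\ell+1}$ over those $\ell$ for which the pattern of $f$ on $Z_\ell$ is marked.

We have $0\le\beta\le\Delta_1$, so we may take $C_0=H^{2mJ}$.

Fix a score $S$. Let $G_\ell$ be $S$ plus the bonuses from levels $1,\dots,\ell-1$, so that $G_1=S$ and $G_L=S+\beta$. Define $V_0=\mathcal F$ and
$$V_\ell=\{f:G_\ell(f)\ge\max G_\ell-\Delta_\ell\}.$$
These sets decrease with $\ell$, because $G_\ell\le G_{\ell+1}\le G_\ell+3\Delta_{\ell+1}$ and $H\ge4$.

We will show that each new block multiplies the number of surviving patterns by a small factor, and that the marks remove this factor again. We use the one-inclusion bound of Haussler, Littlestone and Warmuth [10]: *in a set of $v$ binary vectors of VC dimension at most $d$, at most $dv$ pairs differ in exactly one coordinate.*

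**Lemma 4.** *Let $1\le \ell<L$, and let $V\subseteq\mathcal F$ be nonempty and determined by the blocks and marks of levels below $\ell$. Let $v$ and $v'$ be its numbers of patterns on $Z_\ell$ and $Z_{\ell+1}$. Then $\mathbf E[(v'/v)^q]\le\Gamma$ and $\mathbf E[v'^q]\le\Gamma\,\mathbf E[v^q]$.*

*Proof.* Condition on the levels below $\ell$. Write $X_\ell X_{\ell+1}=z_1,\dots,z_{t'}$, where $t=k^\ell$ and $t'=(k+1)t$. Let $v_i$ count the patterns of $V$ on $Z_{\ell-1},z_1,\dots,z_i$.

Condition further on the multiset $\{z_1,\dots,z_i\}$ and on $z_{i+1},\dots,z_{t'}$. This fixes $v_i,\dots,v_{t'}$, and $z_i$ is a uniformly random entry of the multiset. Deleting the $j$th entry merges some number $e_j\le v_i/2$ of disjoint pairs of patterns. The one-inclusion bound gives $\sum_je_j\le dv_i$. By convexity, $(1-x)^{-q}\le1+2^{q+1}x$ on $[0,1/2]$. Hence the conditional expectation of $(v_i/v_{i-1})^q$ is
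$$\frac1i\sum_{j=1}^i(1-e_j/v_i)^{-q}\le1+\frac mi .$$
Take these expectations in turn for $i=t+1,\dots,t'$. Conditional on the multiset of all $t'$ points, we obtain
$$\mathbf E[(v'/v)^q]\le\prod_{i=t+1}^{t'}(1+m/i)\le(t'/t)^m=\Gamma.$$
Under this conditioning $v'$ is fixed, so Jensen's inequality gives $\mathbf E[v^q]\ge1/\mathbf E[v^{-q}]\ge v'^q/\Gamma$. Averaging proves both claims. $\square$

Let $P$ be the sum, over $1\le\ell\le L$, of the number of patterns of $V_{\ell-1}$ on $Z_\ell$.

**Lemma 5.** $\mathbf E[P^q]\lesssim1$.

*Proof.* Let $P_\ell$ count the patterns of $V_\ell$ on $Z_\ell$, and write $\|\cdot\|_q$ for the $L^q$ norm. Fix $1\le\ell<L$. Call a hypothesis marked if its pattern on $Z_\ell$ is marked, and let
$$V^*=\{f:G_\ell(f)\ge\max G_\ell-\Delta_{\ell+1}\}.$$
Every unmarked member of $V_{\ell+1}$ lies in $V^*$. If some member of $V^*$ is marked, then $\max G_{\ell+1}\ge\max G_\ell+2\Delta_{\ell+1}$, and $V_{\ell+1}$ has no unmarked member at all. Therefore $P_{\ell+1}\le P'+P''$, where:

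- $P'$ counts the patterns on $Z_{\ell+1}$ of marked members of $V_\ell$;
- $P''$ counts the patterns of $V^*$ on $Z_{\ell+1}$ if no member of $V^*$ is marked, and is zero otherwise.

Given everything except the marks of level $\ell$, the count $P'$ is a sum of indicators of mean $\xi$, one for each pattern of $V_\ell$ on $Z_{\ell+1}$. Minkowski's inequality and Lemma 4 give
$$\|P'\|_q\le(\xi\Gamma)^{1/q}\|P_\ell\|_q=\tfrac12\|P_\ell\|_q.$$
Next apply Lemma 4 to $V^*$. Since $(1-\xi)^v\le(q/(\xi v))^q$,
$$\mathbf E[P''^q]=\mathbf E[(1-\xi)^vv'^q]\le(q/\xi)^q\,\Gamma .$$
Thus $\|P_{\ell+1}\|_q\le\frac12\|P_\ell\|_q+q2^q\Gamma^2$.

The whole class has at most $(k+1)^d\le\Gamma$ patterns on $Z_1$. By induction, $\|P_\ell\|_q\le q2^{q+1}\Gamma^2$ for every $\ell$. One more use of Lemma 4 gives $\|P\|_q\le Lq2^{q+1}\Gamma^3\lesssim1$. $\square$

### 4.2 Efficient algorithm

To find competitors of a listed hypothesis $g$, we reward disagreement with $g$ on a group of sample points. A hypothesis with a poor score might win this test just by disagreeing with $g$ very often. We prevent this by penalizing disagreement on a larger group from the previous block.

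Let $\lambda_\ell=\max\{1,\lfloor k^{\ell-1}/K\rfloor\}$. A *group* is a run $T$ of at most $\lambda_\ell$ consecutive entries of $X_\ell$. Its *anchor* $Y$ is empty if $|T|=1$, and otherwise consists of the first $K|T|$ entries of $X_{\ell-1}$.

Call $Z$ *good* if two conditions hold. First, hypotheses that agree on $Z$ differ on fewer than $\rho$ points of $\Sigma$. Second, for every group $T$ with anchor $Y$ and all $f,g\in\mathcal F$,
$$\mathrm{dis}_T(f,g)-\mathrm{dis}_Y(f,g)\le h.\tag{2}$$

The first condition fails with probability at most $N^2e^{-\rho s/n}\le n^{-3}$. The second is trivial when $|T|=1$. Otherwise, if $f$ and $g$ differ on a fraction $x$ of $\Sigma$, then
$$\mathbf E\big[K^{\mathrm{dis}_T-\mathrm{dis}_Y}\big]=\big(1+x(K-1)\big)^{|T|}\big(1-x(1-1/K)\big)^{K|T|}\le1 .$$
There are at most $n^8$ groups and $n^{4d}$ pairs, so (2) fails with probability at most $n^{8+4d}K^{-h}\le n^{-3}$.

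We build lists $\mathcal L_0,\dots,\mathcal L_L$. Each $g\in\mathcal L_\ell$ carries a set $D_g$ of points of $Z_\ell$, called its *pins*. The third step below is a search by fixing coordinates, as in Lawler's method [14].

**List algorithm.** Let $\mathcal L_0$ contain the answer to one call on $S$, with no pins. For $\ell=1,\dots,L$:

1. *Prune.* Keep those $g\in\mathcal L_{\ell-1}$ with $G_\ell(g)\ge\max_{\mathcal L_{\ell-1}}G_\ell-2\Delta_\ell$. Do steps 2 and 3 for each of them.

2. *Find new pins.* Start with $E_g=\emptyset$. Cut $X_\ell$ into groups of length $\min\{\lambda_\ell,\lceil U\rceil\}$, the last possibly shorter. For each group $T$ with anchor $Y$, make a call on
$$S(f)-\Delta_0\,\mathrm{dis}_{D_g}(f,g)+6\Delta_\ell\big(\mathrm{dis}_T(f,g)-\mathrm{dis}_Y(f,g)\big).$$
If the answer disagrees with $g$ on $T$, move the entries where it does so from $T$ to $E_g$, and repeat with the same anchor. Otherwise go to the next group.

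3. *Branch.* Begin with the empty labeling of $E_g$, with witness $g$. Extend the kept labelings one point at a time, in both ways. For each extension $\tau$, make a call on $S(f)$ minus $\Delta_0$ times the number of *violations*, meaning disagreements of $f$ with $g$ on $D_g$ or with $\tau$. Keep $\tau$, with the answer as witness, if the answer has no violation and has score at least $S(g)-2\Delta_\ell$. Add the witnesses of the complete labelings to $\mathcal L_\ell$, each with pins $D_g\cup E_g$.

*Proof of Lemma 1.* We prove by induction that the members of $\mathcal L_\ell$ have distinct patterns on $Z_\ell$ and that the following hold.

- **(a)** Each $f\in V_\ell$ has a *representative* $g\in\mathcal L_\ell$, with the same pattern on $Z_\ell$ and $S(g)\ge S(f)-1/K$.
- **(b)** If $\ell\ge1$, then $\mathcal L_\ell\subseteq V_{\ell-1}$.
- **(c)** If $f$ agrees with $g\in\mathcal L_\ell$ on $D_g$ and $S(f)\ge S(g)-\Delta_\ell$, then $f$ agrees with $g$ on $Z_\ell$.

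These are clear for $\ell=0$, and (a) for $\ell=L$ is the required guarantee. Assume them for $\ell-1$. We use throughout that $1/K\le\Delta_\ell$, and that $G_\ell-S$ depends only on the pattern on $Z_{\ell-1}$.

*Step 1.* Let $f\in V_\ell\subseteq V_{\ell-1}$ have representative $g\in\mathcal L_{\ell-1}$. Then $G_\ell(g)\ge G_\ell(f)-1/K$, so $g$ is kept. Also $S(f)\ge S(g)-\Delta_\ell$. Taking $f$ to maximize $G_\ell$ shows that every kept $g$ satisfies
$$G_\ell(g)\ge\max G_\ell-3\Delta_\ell,\qquad S(g)\ge\max S-4\Delta_1 .\tag{3}$$
Fix a kept $g$. We have the following.

> **(∗)** If $f$ agrees with $g$ on $D_g$ and $S(f)\ge S(g)-(6h+1)\Delta_\ell$, then $f$ agrees with $g$ on $Z_{\ell-1}$ and $f\in V_{\ell-1}$.

This is trivial for $\ell=1$. For $\ell>1$, agreement follows from (c). Then (3) gives $G_\ell(f)\ge\max G_\ell-(6h+4)\Delta_\ell$. Hence $G_{\ell-1}(f)\ge\max G_{\ell-1}-(6h+7)\Delta_\ell$, which means $f\in V_{\ell-1}$.

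*Step 2.* Inequality (2) remains true as entries leave $T$. By (2) and (3), a hypothesis that disagrees with $g$ on $D_g$ has objective value at most
$$\max S-\Delta_0+6h\Delta_1\le S(g)-3\Delta_1.\tag{4}$$
The value of $g$ is $S(g)$. So every answer agrees with $g$ on $D_g$ and has score at least $S(g)-6h\Delta_\ell-1/K$. Thus (∗) applies to every answer.

The last answer for a group agrees with $g$ on $Y$ and on what remains of $T$. Its objective value is therefore its score. This is at most $S(g)+1/K$, because $g$ is its representative. Consequently no hypothesis has value above $S(g)+2/K$ in that call. This implies the following.

> **(∗∗)** If $f$ agrees with $g$ on $Z_{\ell-1}$ and $S(f)\ge S(g)-3\Delta_\ell$, then $f$ agrees with $g$ on every point of $Z_\ell$ outside $E_g$.

Indeed, a remaining disagreement would give $f$ value at least $S(g)+3\Delta_\ell$ in the last call for some group.

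*Step 3.* By (∗), all witnesses lie in $V_{\ell-1}$ and agree with $g$ on $Z_{\ell-1}$. This gives (b) and distinctness of the patterns.

For (a), let $f\in V_\ell$ have representative $g\in\mathcal L_{\ell-1}$. When $\tau$ is consistent with $f$, the answer has value at least $S(f)-1/K\ge S(g)-2\Delta_\ell$. Any violation would force a value at most the right side of (4), so $\tau$ is kept. The final witness agrees with $f$ on $E_g$ and has score at least $S(f)-1/K$. This also holds if $E_g$ is empty, when the witness is $g$. By (∗∗), the witness and $f$ agree on the rest of $Z_\ell$.

For (c), let $g'$ be a final witness. Suppose $f$ agrees with $g'$ on $D_g\cup E_g$ and $S(f)\ge S(g')-\Delta_\ell$. Then $S(f)\ge S(g)-3\Delta_\ell$. By (∗) and (∗∗), both $f$ and $g'$ agree with $g$ on $Z_\ell$ outside $E_g$. This completes the induction.

*Cost.* By (b), each list has at most $P$ members. Likewise, step 3 keeps at most $P$ labelings of each length.

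The block $X_\ell$ can be cut into at most $2kK$ groups. So by (2), a hypothesis that agrees with $g$ on $Z_{\ell-1}$ disagrees with it on at most $2kKh$ entries of $X_\ell$. The answers in step 2 have at most $P$ patterns on $Z_\ell$. Hence at most $2kKhP\lesssim P$ entries move to $E_g$, and every pin set has size $\lesssim P$.

It follows that step 2 makes $\lesssim P(P+s/U)$ calls and step 3 makes $\lesssim P^3$. We merge the given data by point and build their table once. Each call adds hallucinated pairs whose number and weight are $\lesssim P+U$. By Observation 1, it takes expected time $\lesssim P^aU^a$.

An answer in step 2 is evaluated only on its group. An answer in step 3 is scored exactly and evaluated on $Z$, in time $\lesssim b+s$. Given the blocks and marks, the expected total is therefore
$$\lesssim P^{a+3}\,(b+U^a+sU^{a-1}).$$
Lemma 5 and the bound $s\lesssim1+n/\rho$ finish the proof. $\square$

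### 4.3 Repeated points

When points repeat, Lemma 3 is slower because it separates hypotheses that differ on a single point. We avoid this by betting directly on any point whose labels become unbalanced. Such bets cost almost nothing, an idea from [7, 13].

**Lemma 6.** *Consider at most $n$ examples with labels in $[-1,1]$, in which each point occurs at most $M\le n^2$ times. A deterministic online rule replaces the labels by $y_i'\in[-1,1]$, depending only on the examples, and converts any predictions $p_i'\in[-1,1]$ into predictions $p_i\in[-1,1]$. It takes time $\lesssim1$ per round and satisfies*
$$\sum_iy_i(f(x_i)-p_i)\le\sum_iy_i'(f(x_i)-p_i')+2\qquad\text{for all }f\in\mathcal F.$$
*Moreover, the sum of the new labels of any one point over any interval has absolute value $O(\sqrt M\ln n)$.*

*Proof.* Let $\nu=1/(2\sqrt M)$. For each point keep numbers $u^+$ and $u^-$, both initially $u_0=\nu/n$. When the point receives label $y$, multiply $u^\pm$ by $1\pm\nu y$. Before this update, put $\theta^\pm=u^\pm/(1+u^\pm)$. Since $u^+u^-\le1$, we have $\theta^++\theta^-\le1$. Set
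$$p=\theta^+-\theta^-+(1-\theta^+-\theta^-)p',\qquad y'=(1-\theta^+-\theta^-)y .$$

Fix a point $x$ and an initial segment of its occurrences. Summing over that segment, let $\sigma=\sum y$ and $\phi^\pm=\pm\sum\theta^\pm y$. Each update multiplies $1+u^\pm$ by $1\pm\nu\theta^\pm y$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, at the end of the segment
$$0\le\nu\phi^\pm-\ln\frac{1+u^\pm}{1+u_0}\le1,\qquad 0\le\pm\nu\sigma-\ln\frac{u^\pm}{u_0}\le1 .\tag{5}$$
In particular $\phi^\pm\ge-u_0/\nu=-1/n$. Now
$$y(f(x)-p)-y'(f(x)-p')=\theta^+y\,(f(x)-1)+\theta^-y\,(f(x)+1).$$
Summed over the occurrences of $x$, the right side equals $-2\phi^+$ or $-2\phi^-$, and so is at most $2/n$. Summing over points gives the first claim.

For the second, $\ln(1+u)$ is within $\ln2$ of $\max\{\ln u,0\}$. Thus (5) gives $\phi^\pm=\max\{\pm\sigma,0\}+O(\nu^{-1}\ln n)$, and
$$\sum y'=\sigma-\phi^++\phi^-=O(\nu^{-1}\ln n).$$
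An interval is the difference of two initial segments. $\square$

### 4.4 Putting the pieces together

*Proof of Theorem 1.* In parts 1 and 2 take $\eta=\sqrt{(\ln n)/n}$. On a stream of at most $n$ rounds with $w_i=\eta y_i$,
$$\text{shortfall}\ \le\ \eta\max_f\sum_iy_i(f(x_i)-p_i)\ \le\ \text{shortfall}+\ln n.\tag{6}$$

**Part 2.** Lemma 3 and (6) give regret $O(\eta^{-1}\ln n)=O(\sqrt{n\ln n})$ in expected time $\lesssim n^{(a+1)/2}$.

**Part 1.** For $b=K^j$, $0\le j\le J$, we define a learner $A_j$ for at most $\min\{b,n\}$ examples with labels in $[-1,1]$. The learner $A_0$ predicts $0$.

For $j\ge1$, the learner $A_j$ splits its input online into at most $J+1$ subsequences. The $t$th occurrence of a point goes to subsequence $\mu\in\{1,K,\dots,K^J\}$, where $\mu\le t<K\mu$. Subsequence $\mu$ contains at most $b/\mu$ distinct points, each fewer than $K\mu$ times. We treat the subsequences separately and add their regrets.

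Apply Lemma 6 to subsequence $\mu$. Let $\Lambda$, of order $\sqrt{K\mu}\ln n$, be the resulting bound on sums of new labels. Form the stream $w_i=\eta y_i'$, and set
$$U=\eta\Lambda b/\mu,\qquad \rho=\max\{1,\,1/(2K\eta\Lambda)\}.$$
Every initial segment has net weight at most $U$. One point changes a score on a piece by at most $2\eta\Lambda$, so both hypotheses of Lemma 2 hold.

If $U<1$, predict $p_i'=0$, so that the middle expression of (6) for the new labels is below $1$. Otherwise run the parent algorithm with child $A_{j-1}$ on the new labels. Every stream in this recursion is a deterministic function of the input sequence, as Lemma 2 requires.

Let $R_j$ bound the middle expression of (6) for $A_j$. By Lemma 2, Lemma 6 and (6), we may take $R_0=1$ and
$$R_j=(J+1)\big(C_1(R_{j-1}+\ln(KN))+\ln n+1\big).$$
Hence $R_J=O(\ln n)$, and $A_J$ has regret $O(\sqrt{n\ln n})$.

For the time, use $\Lambda^2\lesssim\mu$, $\eta^2n\lesssim1$ and $b\lesssim n$. They give
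$$U\lesssim\sqrt n,\qquad U^2\lesssim b,\qquad Un/\rho\le2K\eta^2n\Lambda^2b/\mu\lesssim b.$$
So (1) is $\lesssim b\,n^{a/2-1}$. There are at most $(J+1)^JK^J/b\lesssim n/b$ copies of $A_j$. Summing over $j$ gives expected time $\lesssim n^{a/2}$.

**Part 3.** Treat the successive occurrences of each point as distinct points. This leaves the VC dimension unchanged and makes $|\Sigma|=n$. We remove the factor $C_2\ln n$ from Lemma 3 by chaining, following the idea of [4].

Put $\eta_j=2^j\sqrt{d/n}$ and $r_j=4^{-j}n$. Let $t$ be least with $2^t\ge C_2\ln n$. For large $n$ we have $\eta_t\le1/10$.

We first construct sets $\mathcal N_0,\dots,\mathcal N_t\subseteq\mathcal F$ such that every hypothesis is within Hamming distance $r_j$ of $\mathcal N_j$. Draw $\lceil2\cdot4^t\ln(N^2n^3)\rceil$ random points. Call this sample good if hypotheses agreeing on it are within distance $r_t/2$. This fails with probability at most $n^{-3}$. List all patterns on the sample, with witnesses, by extending them one point at a time and testing each extension with a call on unit weights. There are polylogarithmically many patterns.

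Let $\mathcal N_0$ be a single hypothesis. For $j\ge1$, let $\mathcal N_j$ be a maximal set of witnesses at pairwise distances greater than $r_j/2$. All this takes expected time $\lesssim n$. By Haussler's theorem [9], a subset of $\mathcal F$ with pairwise distances greater than $\epsilon n$ has at most $e(d+1)(2e/\epsilon)^d$ members. Thus $\ln|\mathcal N_j|\le c_0d(j+1)$ for an absolute constant $c_0$.

For $g\in\mathcal N_j$, consider the stream $w_i=\eta_jy_i+2\eta_j^2g(x_i)$ with parameter $\eta_j$. Up to an additive constant, the total payoff of a learner $A$ on it is $\eta_j$ times
$$\Psi_{j,g}(A)=\sum_i\big(y_ip_i-\eta_j(p_i-g(x_i))^2\big).$$
Let $A_{t,g}$ be the learner of Lemma 3 for its stream. For $j<t$, let $A_{j,g}$ mix all the learners $A_{j+1,g'}$, $g'\in\mathcal N_{j+1}$, with equal initial masses and the payoffs of its own stream. We predict with the single learner at level $0$.

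Fix $f\in\mathcal F$, and choose $g_j\in\mathcal N_j$ within $r_j$ of $f$. Then $\mathrm{dis}_\Sigma(g_j,g_{j+1})\le2r_j$. Observation 2 and the inequality $(p-g)^2\le2(p-g')^2+2(g-g')^2$ give
$$\Psi_{j,g_j}(A_{j,g_j})\ge\Psi_{j+1,g_{j+1}}(A_{j+1,g_{j+1}})-16\eta_jr_j-\frac{c_0d(j+2)}{\eta_j}.$$
At the last level, Lemma 3 gives
$$\Psi_{t,g_t}(A_{t,g_t})\ge\sum_iy_if(x_i)-4\eta_tr_t-\frac{C_2\ln n}{\eta_t}.$$
We have $\eta_jr_j=d/\eta_j=2^{-j}\sqrt{dn}$ and $(C_2\ln n)/\eta_t\le\sqrt n$. Since $\sum_iy_ip_i\ge\Psi_{0,g_0}(A_{0,g_0})$, summing bounds the regret by an absolute constant times $\sqrt{dn}$.

There are polylogarithmically many learners, all proper. Each at level $t$ takes expected time $\lesssim n+(\eta_tn)^a\lesssim n^{a/2}$.

**Removing the idealization.** Choose $J$ so that the factor hidden in $\lesssim$ is $O(n^\gamma)$, and let $T_0\le n^{a+1}$ be the resulting time bound. Stop the algorithm after $nT_0$ steps, and finish with a fixed hypothesis.

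At most $n\cdot\mathrm{polylog}(n)$ samples are drawn, so all are good except with probability $1/n$. Some call fails before the cutoff with probability at most $1/n$. By Markov's inequality, the ideal run has good samples and yet reaches the cutoff with probability at most $1/n$. These three events add at most $3$ to the regret and $O(T_0)$ to the expected time.

**Small $n$.** When $n$ is bounded by a constant, only the absolute constant in part 3 needs an argument. If $n<100d$, the regret is at most $n\le10\sqrt{dn}$. Otherwise list all labelings of $\Sigma$, which takes constant expected time with failure probability at most $1/n$, and build the sets $\mathcal N_j$ from them. Take $t$ largest with $\eta_t\le1/10$, and let $A_{t,g}$ follow $g$. The last level then loses at most $2r_t\le800d\le80\sqrt{dn}$, and the rest of the chain is unchanged. $\square$

**Remark 1.** The rate $\sqrt{n\log n}$ in parts 1 and 2 is optimal already for thresholds. On $\lfloor n/2\rfloor$ points they have Littlestone dimension $\Omega(\log n)$. The lower bound of [3] therefore forces regret $\Omega(\sqrt{n\log n})$ in the first $\lceil n/2\rceil$ rounds. The remaining rounds present each point once with a random label, so that $\Sigma$ reveals nothing.

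**Remark 2.** Part 3 has a converse. Suppose a proper online learner, given the multiplicities, has regret $O(\sqrt n)$ and expected time $O(n^{a/2})$. Run it on $n$ independent examples, and output the hypothesis of a uniformly random round. The hypothesis of round $i$ does not depend on the order of examples $i,\dots,n$. Its expected error in that round thus equals its expected average error on those examples. By uniform convergence, this is within $O(\sqrt{d/(n-i+1)})$ of its expected true error. Averaging over $i$ gives a proper batch learner with expected time $O(\epsilon^{-a})$. So the infimum of achievable online exponents is exactly half the infimum of achievable batch exponents.

## 5 Conclusions and open problems

For every class of fixed VC dimension, transductive online learning at the optimal rate in $n$ costs only a factor $n^\gamma$ more than one run of a proper batch learner.

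The main limitation is the dependence on $d$. For fixed $a$ and $\gamma$, the regret constant in parts 1 and 2 is $\exp(O(d\log(d+1)))$, so these parts do not improve on [8] when $d$ is of order $\log n$ or larger. Large classes do face barriers. Wu [19] shows that when $\log|\mathcal F|$ is a fixed power of $n$ below $n$, polynomially many oracle calls cannot avoid $\Omega(\sqrt{n\log|\mathcal F|})$ mistakes, even on realizable data. We have not determined the best dependence on $d$ in Theorem 1. We also leave open whether a proper algorithm can match the time of part 1 without knowing the multiplicities, and whether the factor $n^\gamma$ can be made polylogarithmic.
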